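# Recovering Unobserved Lost Sales and Competitor Shares in Logit Demand by Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who records only its own sales and wants to learn its market size, its lost sales, and the shares of $K$ competitors whose attributes it observes. Choices are multinomial logit, market size is log-linear in $d$ features, and each product has a price that affects only its own utility. This estimation problem is nonconvex and has been approached by mixed-integer programming. We show that one convex program solves it when periods are independent and identically distributed and the covariates satisfy a variation condition. With high probability, the program recovers every parameter exactly from noise-free sales, without a starting point or market share data. For fixed $K$, bounded parameters and price effects bounded away from zero, $O(d)$ periods suffice under every centered, well-conditioned log-concave covariate distribution. For noisy sales and sub-Gaussian covariates, a polynomial-time refinement attains the parametric error rate. It needs $O(d)$ periods when the relative noise is below a threshold independent of $d$, and polynomially many periods at any noise level. Under Poisson sales, one further step makes it asymptotically efficient. With no condition on the covariates, deciding whether the model fits the data exactly is NP-hard.

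*Key words:* Discrete choice model, Lost sales, Competitor demand, Statistics: Censoring, Programming: Convex

## 1. Introduction

A weak week of sales can have three explanations. Few customers came, many came and bought nothing, or many came and bought from a competitor. Each calls for a different pricing response, and the seller's records show none of them directly.

Subramanian and Harsha (2021) proposed to separate the three using only own sales and observable attributes. Their model combines a covariate-dependent arrival rate with logit choice among the seller, its competitors and a no-purchase option. They estimate it by loss minimization (LM), using a mixed-integer program (MIP) with discrete variables for every period, and they report strong empirical results.

Their theory leaves three matters open. The MIP has no polynomial running time bound. Consistency rests on the assumption that a nonlinear system has a unique solution, and no sufficient number of periods is established. Finally, the analysis needs unboundedly many arrivals at each covariate vector. The authors leave continuous covariates, asymptotic normality and efficiency for future work. We address all three matters with a different estimator.

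**Contributions:** Our main finding is that this nonconvex problem has an exact convex formulation whenever the covariates vary enough. Throughout, demand is multinomial logit (MNL), market size is log-linear, and each product has a price of its own.

1. *Exact recovery (Theorem 1).* Suppose periods are independent and identically distributed (i.i.d.) and the covariates satisfy Assumption 1. Then, with high probability, one convex program recovers the market size and all hidden shares from noise-free sales. The number of periods required is linear in the number of parameters, with a factor set by the assumption. Small errors in sales produce proportionally small errors in the parameters.
2. *Noisy and sparse sales (Theorem 2).* Suppose also that $K$ is fixed, the covariates are sub-Gaussian, and the model describes the conditional mean of sales. We give a polynomial-time estimator with a finite-sample error bound. For Poisson sales, a matching lower bound holds under Gaussian covariates, and a final scoring step gives asymptotic efficiency at every fixed arrival rate.
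3. *Worst case (Theorem 3).* For arbitrary covariates, exact fitting is NP-hard, even with no competitor.

### 1.1. Background and related literature review

**Censored choice models:** Talluri and van Ryzin (2004) estimate a constant arrival rate and MNL parameters by expectation maximization, which guarantees only a stationary point. Vulcano et al. (2012) and Abdallah and Vulcano (2021) allow period-specific arrival rates, given the seller's market share. Newman et al. (2014) and Li et al. (2025) do without that input by first comparing sales across two or more own products. The latter also treat endogeneity, which we do not.

Talluri and Tekin (2025) estimate competitor demand from aggregate reports of competitor sales. Xiong et al. (2026) obtain finite-sample guarantees from an auxiliary predictor of no-purchases. Wang et al. (2026) evaluate the likelihood exactly under unobserved stock-outs, and note that it has no concavity guarantee when the arrival rate is unknown. We know of no earlier polynomial-time guarantee for recovering covariate-dependent arrivals and competitor shares from own sales.

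**Convex methods for nonlinear equations:** One-sided fitting goes back to the frontier estimator of Aigner and Chu (1968). The closest method to ours is the anchored regression of Bahmani and Romberg (2019). It relaxes convex equations to inequalities and maximizes a linear functional, the anchor, which must be aligned with the unknown solution and is obtained in a separate step. Kim et al. (2021) apply it to max-linear regression, with Gaussian covariates and an accurate initial estimate. Akian et al. (2020) use a related relaxation for square posynomial systems.

We borrow the one-sided relaxation from this literature, along with the small-ball style of analysis (Koltchinskii and Mendelson 2015). Our new ingredient is a set of coordinates in which one explicit objective works, whatever the true market shares are. Table 1 compares the result with LM.

| Property | LM method | Proposed method |
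|---|---|---|
| Optimization | MIP or alternating heuristic | Convex program, then regressions if sales are noisy |
| Condition on covariates | Uniqueness for a nonlinear system | I.i.d. with Assumption 1 |
| Periods for noise-free recovery | Not bounded | Linear in the number of parameters |
| Zero sales | Heuristic adjustment | No adjustment |
| Fixed arrival rate, continuous covariates | Open | Theorem 2 |

**Table 1** The LM method and the proposed method.

## 2. Demand functions with unobserved choices

The seller offers product $0$, and competitors offer products $1,\dots,K$, where $K\ge0$. The no-purchase option is $\emptyset$. The index $j$ ranges over products, $k$ over competitors, and $i$ over all $K+2$ alternatives. Section 3.3 treats several own products.

A period has covariates $z=(p,x)$, with prices $p\in\mathbb R^{K+1}$ and other features $x\in\mathbb R^d$, $d\ge1$. Covariates are measured from a reference point chosen by the seller, so that $z=0$ is a typical period. The utilities are $u_\emptyset=0$ and $u_j=\alpha_j+\beta_j^\top x-b_jp_j$. Expected own sales per unit time are

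$$\mu_\theta(z)=e^{\gamma_0+\gamma^\top x}\,q_0(z),\qquad q_i(z)=\frac{e^{u_i}}{\sum_{i'}e^{u_{i'}}},\tag{2.1}$$

where $\theta$ collects all coefficients. Every feature may affect the market size and every utility. The only exclusion restriction is that $p_j$ affects $u_j$ alone, and any attribute with this property can serve as the price.

The seller observes $(z_t,s_t)$ for $t=1,\dots,T$, where $s_t\ge0$ is its own sales rate. Stars denote true values. We write $\mu^*=\mu_{\theta^*}$, let $q_i^\circ$ be the true shares at $z=0$, and put $q_{\min}=\min_iq_i^\circ$. We assume $\|\theta^*\|\le L$ for some $L\ge1$. Unmarked norms are Euclidean.

## 3. Estimation of censored demand by convex programming

### 3.1. Proposed estimation method

**Formulation:** The reciprocal of demand has one exponential term for each alternative:

$$\frac1{\mu_\theta(z)}=\sum_ie^{\xi_i(z;\theta)},\qquad \xi_i(z;\theta)=u_i-u_0-\gamma_0-\gamma^\top x=\ln A_i+w_i^\top z.\tag{3.1}$$

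The slope $w_0$ involves no price, $w_\emptyset$ involves only the price $p_0$, and $w_k$ involves only the prices $p_0$ and $p_k$. Let $V_i$ be the subspace of slopes with the corresponding zero pattern. From any $A_i>0$ and $w_i\in V_i$ we read off a parameter vector by

$$\gamma_0+\gamma^\top x=-\xi_0,\qquad u_j=\xi_j-\xi_\emptyset,\tag{3.2}$$

discarding any $p_0$ term in a competitor's utility.

Our decision variables are $A_i$ and $B_i=A_iw_i$. For constants $\lambda\in(0,1)$ and $\epsilon>0$, define

$$g_{A,B}(z)=\sum_iA_ie^{B_i^\top z/A_i},\qquad J(A)=A_0+\lambda A_\emptyset+\lambda^2\sum_kA_k.$$

The proposed estimator solves

$$\min_{A_i>0,\;B_i\in V_i}\quad\frac1T\sum_{t=1}^T\big(s_t\,g_{A,B}(z_t)-1\big)_+-\epsilon\ln J(A).\tag{CP}$$

Each term of $g_{A,B}(z)$ is the perspective of an exponential function, so CP is convex (Boyd and Vandenberghe 2004, §3.2.6). It can be written with $(K+2)T+1$ exponential cones. The first term penalizes predicted demand that falls below observed sales, and the second pushes predicted demand down. A period with zero sales contributes no loss.

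For computation we add the convex bounds $e^{-3L}\le A_i\le e^{3L}$ and $\|B_i\|\le3LA_i$, which the truth satisfies. The ellipsoid method then reaches accuracy $\tau$ in a number of real arithmetic operations polynomial in $T,d,K,L,\max_t\|z_t\|,\ln(2+\max_ts_t)$ and $\ln(1/\tau)$. This is what we mean by polynomial time.

**Why the objective works:** Take one product and no features, so that $1/\mu^*=A_0^*+A_\emptyset^*e^y$ with $y=b_0^*p_0$. Suppose a candidate $A_0+A_\emptyset e^{wy}$ lies below this curve at a negative, a zero and a positive value of $y$. For $\lambda$ close to one, some random variable $Y$ on these three values has $\mathbb Ee^Y=\lambda$ and $\mathbb E[Ye^Y]=0$. The second equation says that $w=1$ minimizes $\mathbb Ee^{wY}$. Hence

$$J(A)\le A_0+A_\emptyset\mathbb Ee^{wY}\le A_0^*+A_\emptyset^*\mathbb Ee^Y=J(A^*).$$

The law of $Y$ depends on the unknown price sensitivity, but the seller needs only $\lambda$.

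### 3.2. Exact recovery by the proposed estimator

Let $y\in\mathbb R^{K+1}$ record how far the true utilities have moved against the seller:

$$y_0=b_0^*p_0-\beta_0^{*\top}x,\qquad y_k=\beta_k^{*\top}x-b_k^*p_k.$$

Fix $\rho\in(0,1]$ and $R\ge\rho$. Put $r=r_0/(K+2)^2$, where $r_0\in(0,\rho]$ depends only on $\rho$ and $R$ and is fixed in Appendix A.1.

**ASSUMPTION 1.** *The covariates $z_t$ are i.i.d. and every $b_j^*\ne0$. There are $\sigma,\kappa>0$ and levels $\rho_j^-\in[-R,-\rho]$, $\rho_j^+\in[\rho,R]$ with the following property. Let $\mathcal N$ be the set of the $6K+3$ vectors $\bar y$ such that $\bar y_j\in\{\rho_j^-,0,\rho_j^+\}$ for every $j$ and $\bar y_k\neq0$ for at most one competitor. For every $\bar y\in\mathcal N$ and every measurable choice of unit vectors $v(y)\in\mathbb R^d$,*

$$\mathbb P\big(\|y-\bar y\|_1\le r,\;v(y)^\top x\ge\sigma\big)\ge\kappa.\tag{3.3}$$

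In words, each utility is sometimes low, typical and high, and in those periods the features still surround the reference point. The seller need not know the levels or the periods in which they occur. No moment condition is imposed.

**PROPOSITION 1.** *For i.i.d. covariates and nonzero $b_j^*$, Assumption 1 holds in each of the following cases, with constants that depend on $d$ only through the stated bounds.*

1. *The covariates have a log-concave density, with covariance between $L^{-2}I$ and $L^2I$ and mean within a small distance $c(L)$ of zero, and $|b_j^*|\ge1/L$ for all $j$. Here $\rho,R,\sigma$ depend only on $L$, and $\kappa\ge(K+2)^{-C(L)(K+2)}$.*
2. *The features may be discrete. For some $U$, the set $G=\{x:\max_j|\beta_j^{*\top}x|\le U\}$ satisfies $\mathbb P(x\in G,\,v^\top x\ge\sigma)\ge\sigma$ for all unit $v$. Given $x\in G$, prices have density at least $\sigma'>0$ on the box $\max_j|b_j^*p_j|\le U+3\rho$.*
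3. *The features affect only arrivals, are independent of prices, and satisfy $\mathbb P(v^\top x\ge\sigma)\ge\sigma$ for all unit $v$. Each price takes a negative, a zero and a positive value, with $\rho\le|b_j^*p_j|\le R$ when nonzero. Each price vector with at most one nonzero competitor price has probability at least $\kappa'$. Here $\kappa=\sigma\kappa'$.*

We measure data error by the mean absolute percentage error

$$\eta=\frac1T\sum_t\Big|\frac{s_t}{\mu^*(z_t)}-1\Big|.$$

**THEOREM 1.** *There are an absolute constant $C_*$ and constants $c,C>0$, depending only on $\rho$ and $R$, with the following property. Suppose Assumption 1 holds, and let*

$$\lambda=1-\frac{1-1/\cosh\rho}{K+2},\qquad0<\epsilon\le\frac{c\,\kappa}{(K+2)^2},\qquad T\ge\frac{C_*}\kappa\Big((K+2)\,d\ln\frac2\kappa+\ln\frac1\delta\Big).$$

*Then, with probability at least $1-\delta$ over the covariates, the following statements hold simultaneously for all nonnegative $s_1,\dots,s_T$.*

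1. *If $s_t=\mu^*(z_t)$ for every $t$, then $(A^*,B^*)$ is the unique minimizer of CP.*
2. *Let $\Gamma=C(K+2)^4(L+1/\sigma)/(\epsilon q_{\min})$. Suppose the objective at a feasible point $(A,B)$ exceeds the objective at $(A^*,B^*)$ by at most $\tau\ge0$, and $\eta+\tau\le1/\Gamma$. Then the vector $\hat\theta$ obtained from (3.2) satisfies*

$$\|\hat\theta-\theta^*\|\le\Gamma(\eta+\tau).\tag{3.4}$$

The proofs of the theorem and the proposition are in Appendices A.1 and A.2. The first part concerns the limit of many arrivals per period, which is the regime analyzed by Subramanian and Harsha. In that limit, CP finds a zero-loss solution of their continuous LM model, and the solution it finds is the true one. The number of periods exceeds the number of unknowns by a factor of order $\kappa^{-1}\ln(2/\kappa)$. It does not depend on how small the seller's or a competitor's share is.

The second part allows errors of any origin, including mild misspecification. In particular, $s_t$ may be the output of a forecasting model. CP therefore turns any sufficiently accurate forecast of observed sales into a comparably accurate estimate of the unobserved quantities.

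### 3.3. Model extensions

1. *Unrecorded stock-outs:* Suppose each period has an unobserved flag marking a stock-out, and the pairs of covariates and flags are i.i.d. Suppose (3.3) holds with "the period is unflagged" added to the event. Then Theorem 1 holds with flagged periods contributing only $(s_t/\mu^*(z_t)-1)_+$ to $\eta$ (see the end of Appendix A.1). Thus exact recovery survives arbitrary reductions of sales in the flagged periods, even if they form a majority.

2. *Several own products:* Suppose product $0$ is always offered, together with a changing assortment of other own products. Let $\omega$ be the ratio of total expected own sales to expected sales of product $0$. The seller's combined attraction is $e^{u_0+\ln\omega}$. Total sales therefore obey (2.1) if we move the price of product $0$ into $x$ and take $p_0$ to be $\ln\omega$, measured from its reference value. With noise-free sales $\omega$ is observed, so the first part of Theorem 1 applies whenever these covariates satisfy Assumption 1. Own products do not count toward $K$.

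## 4. Estimation with noisy and sparse sales

With a fixed arrival rate, $\eta$ does not vanish as $T$ grows. We use CP to reach a neighborhood of the truth, and then average out the noise.

**ASSUMPTION 2.** *The pairs $(z_t,s_t)$ are i.i.d. and $\mathbb E[s\mid z]=\mu^*(z)$. For all unit $v$, $\mathbb E\exp((v^\top z/L)^2)\le2$. For some $\nu>0$, $\mathbb E\big[\operatorname{Var}(s/\mu^*(z)\mid z)^2\big]\le\nu^4$.*

The number $\nu$ is the relative noise level. We call sales *Poisson* if, given $z$, the count $Ns$ is Poisson with mean $N\mu^*(z)$, where $N>0$ is the length of a period. The variance condition then holds with $\nu^2=C/N$.

In this section, constants depend only on $K,L,\rho,R,\sigma,\kappa$. The seller is assumed to know these bounds and $\nu$. Write $D_\theta(z)=\nabla_\theta\ln\mu_\theta(z)$.

---

**Procedure 1** Convex start and refinement

**Input:** The data, and the quantities $\nu_0,\eta_0,\delta_0,c_G,m,T'$ and batch sizes fixed in Appendix A.3.

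1. **Start (first half of the data):** If $\nu\le\nu_0$, solve CP to accuracy $\nu$ and call the result $\theta^0$. Otherwise, form blocks of $2T'$ periods. In each block, fit a norm-constrained polynomial regression of degree $m$ to the sales of $T'$ periods. Solve CP to accuracy $\eta_0$ on the other $T'$ periods, with the positive parts of the forecasts in place of sales. Let $\theta^0$ be a block estimate within $2\delta_0/3$ of more than half of the block estimates, or any block estimate if none qualifies.

2. **Refine (second half):** Set $\theta=\theta^0$ and process fresh batches of doubling size. Let $\widehat{\mathbb E}$ be the batch average and $\widehat G=\widehat{\mathbb E}[D_\theta D_\theta^\top]$. If $\widehat G\succeq c_GI$, replace $\theta$ by the projection of
$$\theta+\widehat G^{-1}\widehat{\mathbb E}\big[D_\theta\,(s/\mu_\theta-1)\big]$$
onto the ball of radius $\delta_0$ around $\theta^0$. Otherwise leave $\theta$ unchanged.

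**Output:** The projection $\hat\theta$ of the last iterate onto $\{\|\theta\|\le L\}$.

---

**THEOREM 2.** *Under Assumptions 1 and 2, the following statements hold.*

1. *Suppose either that $\nu\le\nu_0$ and $T\ge Cd$, or that $T\ge C(1+\nu^2)d^C$. Then Procedure 1 runs in polynomial time and*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\,\frac{\nu^2d}T+Ce^{-cT}.$$

2. *Let sales be Poisson, and fix $N$, $\theta^*$ and the law of $z$. Let $\hat\theta^+$ result from one Fisher scoring step at $\hat\theta$, using all the data. Then the Fisher information $\mathcal I=N\,\mathbb E[\mu^*D_{\theta^*}D_{\theta^*}^\top]$ is nonsingular. As $T\to\infty$, $\sqrt T(\hat\theta^+-\theta^*)$ converges in law to a centered normal vector with covariance $\mathcal I^{-1}$.*

3. *Let sales be Poisson, $z$ be standard normal, and $NT\ge d$. Consider the ball of radius $1/2$ around the parameter with all $b_j=1$ and all other coordinates zero. Every estimator has worst-case mean squared error at least $c\,d/(NT)$ on this ball.*

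The proof is in Appendix A.3. For Poisson sales, the first and third parts agree up to constants and the exponentially small term. The second part holds for every $N>0$, even when most periods record no sale. It uses the classical one-step construction (van der Vaart 1998, §5.7), for which Procedure 1 supplies a starting value in polynomial time.

## 5. Estimation with arbitrary covariates

Some restriction on the covariates is needed for tractability, unless P = NP.

**THEOREM 3.** *It is NP-hard to decide whether some $\theta$ satisfies $\mu_\theta(z_t)=s_t$ for all $t$, that is, whether the continuous LM model attains zero loss. This holds even for $K=0$, covariates in $\{-1,0,1\}$ and sales in $\{3,6,9,12\}$.*

The proof, in Appendix A.4, uses the fact that the effect of a feature can be attributed either to arrivals or to choice. Papadopoulos and Santos Silva (2012) pointed out this ambiguity in the Poisson-logit model.

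### 5.1. Key takeaways and limitations

Under Assumption 1, logit lost sales and competitor shares can be recovered without integer programming or outside share data. The guarantees rely on the logit form and on i.i.d. periods. For log-concave covariates, our bound on $1/\kappa$ grows like $K^{O(K)}$, so the results are meant for a few competitors and many features. The constants are conservative, and we have not tested the method numerically. We do not know whether $O(d)$ periods suffice for a polynomial-time method at every noise level.

## Appendix A: Proofs

We use the following consequence of the relative deviation bound of Li et al. (2001).

**Sampling bound.** *For a class of sets of VC dimension at most $V$, take at least $C'\kappa^{-1}(V\ln(2/\kappa)+\ln(1/\delta))$ i.i.d. samples, where $C'$ is an absolute constant. With probability at least $1-\delta$, every set in the class with probability at least $\kappa$ contains at least a fraction $\kappa/2$ of the samples.*

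Superlevel sets of functions in a linear space of dimension $n$ have VC dimension at most $n+1$.

### A.1. Proof of Theorem 1

In this subsection, $c$, $C$ and $O(\cdot)$ depend only on $\rho$ and $R$.

**Setup.** Since every $b_j^*\neq0$, we may use $(y,x)$ as coordinates. Each $p_j$ is a linear function of $y_j$ and $x$. Call $\ell=(\ell_i)$ *admissible* if each $\ell_i$ is an affine function of $z$ with slope in $V_i$. Equivalently,

$$\ell_0=a_0+\omega_0^\top x,\qquad\ell_\emptyset=a_\emptyset+m_\emptyset y_0+\omega_\emptyset^\top x,\qquad\ell_k=a_k+m_ky_0+n_ky_k+\omega_k^\top x.$$

Admissible tuples form a linear space of dimension $(K+2)d+3K+3$. Put $\chi_0=1$, $\chi_\emptyset=e^{y_0}$ and $\chi_k=e^{y_0+y_k}$, so that $e^{w_i^{*\top}z}=e^{w_0^{*\top}z}\chi_i$. Define

$$\phi_\ell(z)=\frac{\sum_i\chi_i\ell_i}{\sum_i\chi_iq_i^\circ}=\frac{\psi(y)+\Omega(y)^\top x}{\sum_i\chi_iq_i^\circ},\tag{A.1}$$

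where $\Omega(y)=\sum_i\chi_i\omega_i$ and

$$\psi(y)=a_0+e^{y_0}\Big[a_\emptyset+m_\emptyset y_0+\sum_ke^{y_k}(a_k+m_ky_0+n_ky_k)\Big].$$

Finally, let

$$H(y)=\psi(y)+\sigma\|\Omega(y)\|,\qquad\|\ell\|_{\mathcal N}=\max_{\bar y\in\mathcal N}\big(|\psi(\bar y)|+\sigma\|\Omega(\bar y)\|\big).$$

**LEMMA 1.** *There are a number $h=c/(K+2)^2$ and a probability distribution $\pi$ on $\mathcal N$, with all weights at least $4h$, such that $J(a)=\sum_{\bar y}\pi(\bar y)\psi(\bar y)$ for every admissible $\ell$.*

*Proof.* Let $Z_j$ be the mean-zero random variable on $\{\rho_j^-,\rho_j^+\}$, and put $\Lambda_j=\mathbb Ee^{-Z_j}$. Outside $(-\rho,\rho)$, the function $e^{-t}$ lies above the line through its values at $\pm\rho$. Hence $\Lambda_j\ge\cosh\rho$.

Let $Z_j'$ take the value $t$ with probability $\mathbb P(Z_j=t)e^{-t}/\Lambda_j$. Both probabilities are at least $\rho e^{-2R}/(2R)$. Moreover, $\mathbb Ee^{Z_j'}=1/\Lambda_j$ and $\mathbb E[Z_j'e^{Z_j'}]=0$. Set

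$$t_j=\frac{1-\lambda}{1-1/\Lambda_j}\in\Big[1-\lambda,\ \frac1{K+2}\Big].$$

Let $Y_0=Z_0'$ with probability $t_0$, and $Y_0=0$ otherwise. Independently, select competitor $k$ with probability $t_k$, or no competitor with the remaining probability, which is at least $2/(K+2)$. Put $Y_k=Z_k'$ for the selected competitor and $Y_k=0$ for the others.

The law $\pi$ of $Y$ is supported on $\mathcal N$ and gives each point weight at least a constant times $(K+2)^{-2}$. For every $j$, we have $\mathbb Ee^{Y_j}=\lambda$ and $\mathbb E[Y_je^{Y_j}]=0$. Since $Y_0$ is independent of each $Y_k$,

$$\mathbb E\psi(Y)=a_0+\lambda a_\emptyset+\lambda^2\sum_ka_k.\qquad\square$$

**LEMMA 2.** *For every admissible $\ell$ and every $i$,*

$$|a_i|+\|\nabla_z\ell_i\|\le C(K+2)(L+1/\sigma)\|\ell\|_{\mathcal N}.\tag{A.2}$$

*There is also a constant $C_0$, depending only on $\rho$ and $R$, such that $|H(y)-H(y')|\le C_0\|\ell\|_{\mathcal N}\|y-y'\|_1$ on the set $\|y\|_1\le3R$.*

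*Proof.* By homogeneity, it suffices to treat $\|\ell\|_{\mathcal N}\le1$. Let $a_+=a_\emptyset+\sum_ka_k$, and define $m_+$ and $\omega_+$ likewise. Put

$$f_0(t)=(a_++m_+t)e^t-a_+,\qquad f_k(t)=(a_k+n_kt)e^t-a_k.$$

Rearranging gives

$$\psi(y)=\psi(0)+f_0(y_0)+e^{y_0}\sum_k\big[f_k(y_k)+m_ky_0(e^{y_k}-1)\big],\tag{A.3}$$

$$\Omega(y)=\Omega(0)+(e^{y_0}-1)\omega_++e^{y_0}\sum_k(e^{y_k}-1)\omega_k.\tag{A.4}$$

The points of $\mathcal N$ on the coordinate axes give $|f_j(\rho_j^\pm)|\le2$. For $f(t)=(a+nt)e^t-a$, we have

$$\frac{e^{-t}f(t)}t=n+a\,\frac{1-e^{-t}}t.$$

The function $(1-e^{-t})/t$ is strictly decreasing, so its values at $\rho_j^-$ and $\rho_j^+$ differ by at least $c$. Thus $a_+,m_+,a_k,n_k$ are $O(1)$. Evaluating (A.3) at the point with $y_0=\rho_0^+$ and $y_k=\rho_k^+$ then gives $m_k=O(1)$. Evaluating (A.4) on the axes shows that $\sigma\|\omega_+\|$ and $\sigma\|\omega_k\|$ are $O(1)$.

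By subtraction, $a_0,a_\emptyset,m_\emptyset,\sigma\|\omega_0\|$ and $\sigma\|\omega_\emptyset\|$ are $O(K+2)$. Since $\|\nabla_zy_j\|\le L$, this proves (A.2).

On $\|y\|_1\le3R$, each partial derivative of $\psi$ and of $\sigma\Omega$ is $O(1)$. For $y_k$, only one summand of (A.3) or (A.4) contributes. For $y_0$, the $k$th summand contributes $O(|y_k|)$, and these add up to $O(1)$. The Lipschitz bound follows. $\square$

We now fix $r_0\in(0,\rho]$ so that $C_0r\le h/2$, and put $h'=he^{-3R}/2$.

**LEMMA 3.** *If $\ell$ is admissible and $J(a)\ge-h\|\ell\|_{\mathcal N}$, then $\mathbb P(\phi_\ell(z)\ge h'\|\ell\|_{\mathcal N})\ge\kappa$.*

*Proof.* The case $\ell=0$ is trivial, so by (A.2) we may take $\|\ell\|_{\mathcal N}=1$. Let $M=\max_{\mathcal N}H$. The function $M-\psi$ is nonnegative on $\mathcal N$. By Lemma 1, its mean under $\pi$ is at most $M+h$. Therefore, at every point of $\mathcal N$,

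$$\sigma\|\Omega\|\le M-\psi\le\frac{M+h}{4h}.$$

We claim that $M\ge h$. Consider a point where $|\psi|+\sigma\|\Omega\|=1$. If $\psi\ge0$ there, then $M\ge1$. Otherwise,

$$1\le2(M-\psi)-M\le\frac{M+h}{2h}-M.$$

The right side is increasing in $M$ and equals $1-h$ at $M=h$. This proves the claim.

Let $\bar y$ attain $M$. If $\|y-\bar y\|_1\le r$, then $\|y\|_1\le3R$, and Lemma 2 gives $H(y)\ge h/2$. Apply (3.3) with $v(y)=\Omega(y)/\|\Omega(y)\|$, using a fixed unit vector where $\Omega(y)=0$. On the resulting event, the numerator of (A.1) is at least $H(y)\ge h/2$, and the denominator is at most $e^{3R}$. $\square$

**The event of the theorem.** Apply the sampling bound to the superlevel sets of the functions $\phi_\ell$. With probability at least $1-\delta$, every admissible $\ell$ with $J(a)\ge-h\|\ell\|_{\mathcal N}$ satisfies

$$\phi_\ell(z_t)\ge h'\|\ell\|_{\mathcal N}\quad\text{in at least }\kappa T/2\text{ periods}.\tag{A.5}$$

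This event does not involve sales, and we work on it from now on. We choose the constant in the theorem so that $\epsilon\le\kappa h'/32$.

**The basic bound.** Suppose $\eta\le\kappa/8$, and let the objective at $(A,B)$ exceed the objective at the truth by at most $\tau$. Put $w_i=B_i/A_i$ and

$$\ell_i(z)=\mu^*(0)\big[A_i-A_i^*+A_i(w_i-w_i^*)^\top z\big].\tag{A.6}$$

This tuple is admissible. The inequality $e^t\ge1+t$ gives

$$A_ie^{w_i^\top z}\ge e^{w_i^{*\top}z}\big(A_i^*+\ell_i(z)/\mu^*(0)\big).$$

Summing over $i$ and using $q_i^\circ=\mu^*(0)A_i^*$, we obtain

$$\mu^*(z)\,g_{A,B}(z)\ge1+\phi_\ell(z).\tag{A.7}$$

Let $S$ be the first term of CP at $(A,B)$. At the truth, that term is at most $\eta$. By concavity of the logarithm,

$$0\le S\le\eta+\tau+\epsilon\ln\frac{J(A)}{J(A^*)}\le\eta+\tau+\epsilon\,\frac{J(a)}{J(q^\circ)}.\tag{A.8}$$

Here $1/2\le\lambda^2\le J(q^\circ)\le1$, and $|J(a)|\le\|\ell\|_{\mathcal N}$ by Lemma 1.

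If $J(a)<-h\|\ell\|_{\mathcal N}$, then (A.8) gives $\epsilon h\|\ell\|_{\mathcal N}\le\eta+\tau$.

Otherwise (A.5) applies. Put $\varrho_t=s_t/\mu^*(z_t)$. At most $2\eta T\le\kappa T/4$ periods have $\varrho_t<1/2$. So at least $\kappa T/4$ periods satisfy both the inequality in (A.5) and $\varrho_t\ge1/2$. In these periods, (A.7) yields

$$s_tg_{A,B}(z_t)-1\ge\varrho_t\phi_\ell(z_t)+\varrho_t-1\ge\tfrac12h'\|\ell\|_{\mathcal N}-|\varrho_t-1|.$$

Hence $S\ge\kappa h'\|\ell\|_{\mathcal N}/8-\eta\ge4\epsilon\|\ell\|_{\mathcal N}-\eta$. By (A.8), also $S\le\eta+\tau+2\epsilon\|\ell\|_{\mathcal N}$. Together these give $\epsilon\|\ell\|_{\mathcal N}\le\eta+\tau$.

In both cases,

$$\|\ell\|_{\mathcal N}\le\frac{\eta+\tau}{\epsilon h}.\tag{A.9}$$

**Proof of part 1:** Take $\eta=\tau=0$. By (A.9) and (A.2), any point whose objective is no larger than that of the truth has $\ell=0$. By (A.6), it equals the truth.

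**Proof of part 2:** Take the constant in $\Gamma$ large enough. Then $\eta+\tau\le1/\Gamma$ implies $\eta\le\kappa/8$ and, by (A.2) and (A.9), $|a_i|\le q_i^\circ/2$. Since $\mu^*(0)A_i=q_i^\circ+a_i$, (A.6) gives

$$|\ln A_i-\ln A_i^*|+\|w_i-w_i^*\|\le\frac2{q_{\min}}\big(|a_i|+\|\nabla_z\ell_i\|\big).$$

By (3.2), $\|\hat\theta-\theta^*\|$ is at most $2\sqrt{K+2}$ times the largest left side. Substituting (A.2) and (A.9) proves (3.4). $\square$

For the stock-out extension, intersect the event in Lemma 3 and the sets in (A.5) with the event that the period is unflagged. This does not increase the VC dimension. Shortfalls $\varrho_t<1$ then enter the proof only in unflagged periods, and the argument is otherwise unchanged.

### A.2. Proof of Proposition 1

**Proof of part 1:** The linear map $z\mapsto(y,x)$ and its inverse have norms bounded in terms of $L$. So there is $\varsigma=\varsigma(L)\in(0,1)$ such that, for every unit $v$, the covariance of $(y,v^\top x)$ lies between $\varsigma^2I$ and $\varsigma^{-2}I$. Choose $c(L)$ so that its mean has norm at most $\varsigma/90$.

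Marginals of a log-concave density are log-concave. An isotropic log-concave density on $\mathbb R^n$ is at least $2^{-8n}$ on the ball of radius $1/9$ (Lovász and Vempala 2007, Theorem 5.14). Hence the density of $(y,v^\top x)$ is at least $(\varsigma/256)^{K+2}$ on the ball of radius $\varsigma/10$ around zero.

Take $\rho=R=\sigma=\varsigma/50$, and let $f$ be the log-concave density of $(y,x)$. For every $y$ with $\|y\|_1\le3\rho$ and every unit $v$,

$$\int_{\sigma\le v^\top x\le2\sigma}f(y,x)\,dx\ge\sigma(\varsigma/256)^{K+2}.$$

Put $v=v(y)$ and integrate over $\|y-\bar y\|_1\le r$, a set of volume $(2r)^{K+1}/(K+1)!$. This gives (3.3) and the bound on $\kappa$.

**Proof of part 2:** Take $R=\rho$. Given $x\in G$, the vector $y$ has density at least $\sigma'L^{-K-1}$ on $\|y\|_\infty\le3\rho$. By Fubini's theorem, (3.3) holds with $\kappa=\sigma\sigma'(2r/L)^{K+1}/(K+1)!$.

**Proof of part 3:** Take the levels to be the nonzero values of $y_j$. Each point of $\mathcal N$ has probability at least $\kappa'$, and $x$ is independent of $y$. $\square$

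### A.3. Proof of Theorem 2

Constants now depend on $K,L,\rho,R,\sigma,\kappa$. We use the largest $\epsilon$ allowed by Theorem 1. Since $q_{\min}\ge e^{-2L}/(K+2)$, the factor $\Gamma$ is such a constant.

The exponents $\xi_i(z;\theta)$ are linear in $\theta$. For a direction $\Delta$, let $W_\Delta=\max_i|\xi_i(z;\Delta)|$. Differentiating (3.1) gives

$$D_\theta^\top\Delta=-\sum_iq_i(z)\,\xi_i(z;\Delta),\qquad|\Delta^\top(\nabla_\theta^2\ln\mu_\theta)\Delta'|\le W_\Delta W_{\Delta'}.\tag{A.10}$$

The second bound holds because the Hessian form is minus a covariance under the shares. By Assumption 2, for each fixed integer $n$,

$$\mathbb EW_\Delta^n\le C_n\|\Delta\|^n,\qquad\mathbb E\|z\|^{2n}\le C_nd^n,\qquad\mathbb Ee^{nW_\Delta}\le C_n\ \text{ if }\|\Delta\|\le L.\tag{A.11}$$

In particular, all fixed moments of $\mu^*$ and $1/\mu^*$ are bounded. Also, $\|D_\theta\|\le C(1+\|z\|)$.

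**Proof of part 1:**

*Curvature.* For a unit vector $\Delta$, the tuple $\ell_i=q_i^\circ\xi_i(\cdot\,;\Delta)$ is admissible, and $\phi_\ell=-D_{\theta^*}^\top\Delta$. By (3.2) and (A.2), $\|\ell\|_{\mathcal N}\ge c$. One of $\pm\ell$ has $J(a)\ge0$, so Lemma 3 gives a constant $c_1>0$ such that

$$\mathbb P(|D_{\theta^*}^\top\Delta|\ge2c_1)\ge\kappa.\tag{A.12}$$

By (A.10) and (A.11), $\mathbb E|(D_\theta-D_{\theta^*})^\top\Delta|\le C\|\theta-\theta^*\|$. Let $\delta_0\le1/2$ be small, and fix $\theta$ within $2\delta_0$ of $\theta^*$. Markov's inequality gives $\mathbb P(|D_\theta^\top\Delta|\ge c_1)\ge\kappa/2$. So one of the two sets $\{\pm D_\theta^\top\Delta\ge c_1\}$ has probability at least $\kappa/4$.

Put $c_G=c_1^2\kappa/8$. By the sampling bound, there is a constant $C_2$ such that a fresh batch of at least $C_2d$ periods has $\widehat G\succeq c_GI$ with probability at least $7/8$.

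*One refinement step.* For such a $\theta$, put $\Delta=\theta^*-\theta$ and write

$$\frac s{\mu_\theta}-1=D_\theta^\top\Delta+\mathcal R+\zeta,\qquad\zeta=\frac{s-\mu^*}{\mu_\theta}.$$

By (A.10), $X=\ln(\mu^*/\mu_\theta)$ satisfies $|X|\le W_\Delta$ and $|X-D_\theta^\top\Delta|\le W_\Delta^2/2$. Hence $|\mathcal R|\le W_\Delta^2e^{W_\Delta}$, and $\mathbb E\mathcal R^2\le C\|\Delta\|^4$. Moreover, $\mathbb E[\zeta\mid z]=0$, and the Cauchy–Schwarz inequality gives

$$\mathbb E[\|D_\theta\|^2\zeta^2]\le\nu^2\big(\mathbb E[\|D_\theta\|^4e^{4W_\Delta}]\big)^{1/2}\le C\nu^2d.$$

If $\widehat G\succeq c_GI$, the error of the update before projection is $\widehat G^{-1}\widehat{\mathbb E}[D_\theta(\mathcal R+\zeta)]$. Least squares is an orthogonal projection, so

$$\|\widehat G^{-1}\widehat{\mathbb E}[D_\theta\mathcal R]\|^2\le\widehat{\mathbb E}[\mathcal R^2]/c_G.$$

Projection onto a ball containing $\theta^*$ cannot increase the error. If $\|\theta^0-\theta^*\|\le\delta_0$, a batch of size $n\ge C_2d$ therefore gives

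$$\mathbb E\|\theta_{\rm new}-\theta^*\|^2\le\frac{\|\Delta\|^2}8+C\|\Delta\|^4+\frac{C\nu^2d}n\le\frac{\|\Delta\|^2}4+\frac{C\nu^2d}n,\tag{A.13}$$

after decreasing $\delta_0$ if necessary. The term $\|\Delta\|^2/8$ accounts for a skipped update.

*The start.* Put $\eta_0=\delta_0/(6\Gamma)$ and $\nu_0=\eta_0/2$. We construct an event $\mathcal E$, determined by the first half of the data, on which $\|\theta^0-\theta^*\|\le\delta_0$, and such that

$$\mathbb P(\mathcal E^c)\le C\nu^2/T+e^{-cT},\qquad\mathbb E[\|\theta^0-\theta^*\|^2\mathbf 1_{\mathcal E}]\le C\nu^2.\tag{A.14}$$

Suppose first that $\nu\le\nu_0$. Then $\mathbb E\eta^2\le\nu^2$ and $\operatorname{Var}\eta\le C\nu^2/T$. Let $\mathcal E$ be the event of Theorem 1, with $\delta=e^{-cT}$, intersected with $\{\eta\le\eta_0\}$. Chebyshev's inequality and (3.4) give the required properties.

Suppose next that $\nu>\nu_0$. We have $\mu^*=F(\xi)$, where $\xi=(\xi_i(z;\theta^*))_i$ and $F(\xi)=1/\sum_ie^{\xi_i}$. By Assumption 2, $\mathbb Ee^{2a\|\xi\|^2}\le C$ for some constant $a>0$.

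Polynomials multiplied by $e^{-a\|\xi\|^2}$ span the rescaled Hermite functions. They are therefore uniformly dense among continuous functions on $\mathbb R^{K+2}$ that vanish at infinity. The function $Fe^{-a\|\xi\|^2}$ is of this kind. So for any constant $\epsilon'>0$ there is a polynomial $Q$, depending only on $\epsilon',K,L$, with $\mathbb E(Q(\xi)-\mu^*)^2\le\epsilon'$.

Let $m\ge1$ bound its degree, and put $\Phi=(1,z)^{\otimes m}$. Then $Q(\xi)=U_*^\top\Phi$ for a vector with $\|U_*\|\le C_3$. The regression in Procedure 1 minimizes $\widehat{\mathbb E}[(U^\top\Phi)^2-2sU^\top\Phi]$ over $\|U\|\le C_3$. Up to an additive constant, its population criterion is $\mathbb E(U^\top\Phi-\mu^*)^2$. The empirical and population criteria differ uniformly by at most

$$C\big(\|(\widehat{\mathbb E}-\mathbb E)\Phi\Phi^\top\|_F+\|(\widehat{\mathbb E}-\mathbb E)s\Phi\|\big).$$

By (A.11) and Assumption 2, this quantity has second moment at most $C(1+\nu^2)d^{2m}/T'$. Take $T'=\lceil C_4\nu^2d^{2m}\rceil$ with $C_4$ large. With probability at least $0.95$, the forecast $\hat\mu$ then has mean squared error at most $3\epsilon'$.

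For such a forecast, the Cauchy–Schwarz inequality gives $\mathbb E_z|\hat\mu_+/\mu^*-1|\le C\sqrt{\epsilon'}$. Choose $\epsilon'$ so that this is at most $\eta_0/20$. On the other $T'$ periods of the block, $\eta\le\eta_0$ and the event of Theorem 1 each hold with probability at least $0.95$. So each block estimate is within $2\Gamma\eta_0=\delta_0/3$ of $\theta^*$ with probability at least $0.85$.

Let $\mathcal E$ be the event that more than half of the blocks succeed. On $\mathcal E$, a qualifying $\theta^0$ exists. Every qualifying point is within $2\delta_0/3$ of a successful estimate, and hence within $\delta_0$ of $\theta^*$. For $T\ge CT'd^{2m}$, Hoeffding's inequality gives

$$\mathbb P(\mathcal E^c)\le e^{-cT/T'}\le C(T'/T)^2\le C\nu^2/T.$$

The second bound in (A.14) holds because $\nu>\nu_0$.

*Conclusion.* Use batches of sizes $T_l=\lfloor2^{l-\bar l-2}T\rfloor$ for $l=1,\dots,\bar l$, where $\bar l$ is as large as possible subject to $T_1\ge C_2d$. Their total size is at most $T/2$, and $4^{-\bar l}\le C(d/T)^2$. Iterating (A.13) gives

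$$\mathbb E[\|\hat\theta-\theta^*\|^2\mathbf 1_{\mathcal E}]\le C4^{-\bar l}\nu^2+C\nu^2d\sum_l\frac{4^{l-\bar l}}{T_l}\le\frac{C\nu^2d}T.$$

Outside $\mathcal E$ the error is at most $2L$, so (A.14) completes the bound. Each step of the procedure solves CP or a least squares problem of polynomial size.

**Proof of part 2:** Inequality (A.12) shows that $\mathcal I$ is nonsingular. With averages over all the data, put

$$\Psi(\theta)=N\widehat{\mathbb E}[D_\theta(s-\mu_\theta)],\qquad\widehat{\mathcal I}(\theta)=N\widehat{\mathbb E}[\mu_\theta D_\theta D_\theta^\top].$$

The scoring step is $\hat\theta^+=\hat\theta+\widehat{\mathcal I}(\hat\theta)^{-1}\Psi(\hat\theta)$. The summands of $\widehat{\mathcal I}$ and $\nabla\Psi$ are continuous in $\theta$. Near $\theta^*$ they are dominated by a constant times $(1+s)e^{C\|z\|}$, which is integrable. By the uniform law of large numbers, $\widehat{\mathcal I}$ and $-\nabla\Psi$ converge in probability to $\mathcal I$, uniformly on shrinking neighborhoods of $\theta^*$.

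Part 1 gives $\hat\theta-\theta^*=O_P(T^{-1/2})$. Integrating $\nabla\Psi$ from $\theta^*$ to $\hat\theta$ now yields

$$\sqrt T(\hat\theta^+-\theta^*)=\mathcal I^{-1}\sqrt T\,\Psi(\theta^*)+o_P(1).$$

The summands of $\Psi(\theta^*)$ have mean zero and covariance $\mathcal I$. The central limit theorem completes the proof.

**Proof of part 3:** Let $n\asymp d$ be the dimension of $\theta$. The ball contains a cube of half-width $1/(2\sqrt n)$. Give its coordinates independent squared-cosine priors, each of which has Fisher information $4\pi^2n$. By (A.10) and (A.11), the information in the data about any one coordinate is at most $CNT$ throughout the cube.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes mean squared error of a coordinate below by the reciprocal of the sum of these two informations. Summing over coordinates gives $n/(CNT+4\pi^2n)\ge cd/(NT)$. $\square$

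### A.4. Proof of Theorem 3

Given a family of three-element subsets of $\{1,\dots,d\}$, it is NP-complete to decide whether the elements can be colored with two colors so that no subset is monochromatic (Lovász 1973). For $K=0$, after rescaling the $A_i$, the model is

$$18/\mu_\theta(p,x)=A_0e^{w^\top x}+A_\emptyset e^{w'^\top x+bp},$$

with $A_0,A_\emptyset>0$ and $w,w',b$ unrestricted. We create three groups of periods.

1. Take $x=0$ and $p=-1,0,1$, with sales $12,9,6$. Successive differences give $A_\emptyset(1-e^{-b})=1/2$ and $A_\emptyset(e^b-1)=1$. These periods are fitted exactly if and only if $e^b=2$ and $A_0=A_\emptyset=1$.

2. For each element $l$, take $p=0$ and $x=e_l,-e_l$, with sales $6,12$, where $e_l$ is the $l$th unit vector. The equations are $e^{w_l}+e^{w_l'}=3$ and $e^{-w_l}+e^{-w_l'}=3/2$. Their only solutions are $(e^{w_l},e^{w_l'})=(2,1)$ and $(1,2)$, which represent the two colors.

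3. For each subset, take $p=0$, let $x$ be its indicator vector, and set sales to $3$. If $n$ of its elements have the first color, the equation is $2^n+2^{3-n}=6$. This holds exactly when $n\in\{1,2\}$.

An exact fit therefore exists if and only if a valid coloring exists. $\square$
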